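# A scalar proof of the regret bounds for adaptive online learning with random projections

Claude

*Autonomous unpublished manuscript*

**Abstract** ADA-DP, due to Wan and Zhang, accelerates full-matrix ADAGRAD by means of a Gaussian sketch of the data. Its two regret bounds, for low rank and for low effective rank, were derived from two different matrix concentration theorems. In this paper, we prove both bounds by one argument that uses no matrix concentration. We compare each sketch with the previous sketch and obtain two telescoping trace inequalities, one from a projection and one from completing a square. The error terms are scalars, which Gaussian and chi-square tail bounds control. The proof is self-contained and recovers every term and constant of the original bounds.

**Keywords** Online learning · Adaptive methods · Random projection · Regret analysis

## 1 Introduction

Full-matrix ADAGRAD (ADA-FULL) adapts to correlations among gradients [2], but in dimension $d$ it needs $O(d^2)$ memory and $O(d^3)$ time per round. Wan and Zhang [11] lowered these costs to $O(\tau d)$ and $O(\tau^2 d)$ by storing a Gaussian sketch $S_t\in\mathbb R^{\tau\times d}$. Their main result is a regret bound for the variant ADA-DP, which sketches the data. It has a low-rank form and a full-rank form (Theorems 1 and 2 of [11]).

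The difficulty is that the analysis of ADA-FULL needs an increasing sequence of matrices, and $S_t^\top S_t$ is not increasing. The proof in [11] therefore shows that $S_t^\top S_t$ approximates the exact outer product matrix in all directions at once. It transfers this approximation to square roots and inverses, and then analyzes the exact matrix. Each form of the result rests on its own theorem about extreme eigenvalues of random matrices.

We show that uniform approximation is unnecessary. Consecutive sketches differ by a rank-one matrix, so they coincide once a single random direction is projected out. The loss of monotonicity is then at most the length of one Gaussian vector. Similarly, the gradient term of each round is bounded by the increment of a trace, up to a scalar martingale difference. Each observation takes a few lines to prove. Together they give one regret bound, from which both theorems follow by choosing parameters.

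## 2 Related work

**ADAGRAD** Our starting point is the regret decomposition of Duchi et al. [2], and we borrow their device of bounding a positive semidefinite increment by its trace. Gupta et al. [4] gave a shorter analysis of ADA-FULL, which still uses monotonicity. Our Lemma 2 extends the tangent inequality for $\operatorname{tr}(X^{1/2})$ used in [2] to updates with a cross term.

**Matrix sketching** Krummenacher et al. [6] applied random projections to ADA-FULL before [11]. Later methods use the deterministic frequent directions sketch [3, 10, 13]. In particular, Wan et al. [10] pay in each round for the mass that their sketch discards, and our Lemma 1 is in the same spirit. These papers analyze other algorithms. For ADA-DP, the only earlier proof we know is that of Wan and Zhang, and Table 1 compares it with ours.

**Table 1** Ingredients of the two proofs

| Step | Proof in [11] | This paper |
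|---|---|---|
| Probability, low rank | Subspace embedding theorem, quoted from [12] | Scalar tail bounds, proved here |
| Probability, full rank | Eigenvalue tail bound, quoted from [14] | The same scalar bounds |
| Spectral approximation of roots and inverses | Once for each case | Not needed |
| Gradient term | Summation lemma with pseudo-inverses, quoted from [2] | One completed square |
| Regret calculation | Once for each case | Once |

**Trace potentials** The function $\operatorname{tr}\big((\sigma^2I_d+S^\top S)^{1/2}\big)$ is a known smoothing of the nuclear norm [8]. Jiang et al. [5] bound its Bregman divergence from above to design online algorithms, whereas Lemma 2 bounds that divergence from below. Tracking a trace through random rank-one updates is also an established technique in covariance estimation [9].

## 3 Regret bounds with random projection

This section recalls ADA-DP and states the results. All proofs are in Appendix A.

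### 3.1 Problem setting

In round $t$, the learner plays $\boldsymbol\beta_t\in\mathbb R^d$ and incurs the loss $f_t(\boldsymbol\beta_t)=l(\boldsymbol\beta_t^\top\mathbf x_t)$, where $l$ is convex. It observes $\mathbf x_t$ and a subgradient $\mathbf g_t=l'(\boldsymbol\beta_t^\top\mathbf x_t)\mathbf x_t$. The regret against $\boldsymbol\beta^*$ is

$$R(T)=\sum_{t=1}^T\big(f_t(\boldsymbol\beta_t)-f_t(\boldsymbol\beta^*)\big).$$

As in [11], the data are independent of the learner's randomness, so we regard them as fixed. We write $\|\cdot\|_2$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, spectral, Frobenius and nuclear norms, and set

$$X_t=\sum_{j=1}^t\mathbf x_j\mathbf x_j^\top,\qquad D=\max_{t\le T}\|\boldsymbol\beta^*-\boldsymbol\beta_t\|_2,\qquad L=\max_{t\le T}|l'(\boldsymbol\beta_t^\top\mathbf x_t)|.$$

Let $r$ be the rank of $X_T$, which is also the rank of the data matrix. We assume $r\ge1$, since otherwise the regret is zero. Let $\sigma_{t1}\ge\dots\ge\sigma_{td}$ be the eigenvalues of $X_t^{1/2}$, and let $\sigma_{*1}=\max_{t\le T}\sigma_{t1}$. For $\alpha\ge0$, the effective rank is

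$$\tilde r_*=\max_{t\le T}\sum_{i:\,\sigma_{ti}>0}\frac{\sigma_{ti}^2}{\alpha+\sigma_{ti}^2}.$$

It equals $r$ when $\alpha=0$.

### 3.2 The ADA-DP method

Given $\eta,\sigma>0$, ADA-DP starts from $S_0=0$ and $\boldsymbol\beta_1=\mathbf 0$. In round $t$, it draws an independent vector $\mathbf r_t\sim\mathcal N(0,I_\tau/\tau)$ and computes

$$S_t=S_{t-1}+\mathbf r_t\mathbf x_t^\top,\qquad H_t=\sigma I_d+(S_t^\top S_t)^{1/2},\qquad \boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\eta H_t^{-1}\mathbf g_t.\tag{1}$$

The last step is implemented through the SVD of $S_t$, which plays no role in the analysis.

### 3.3 Theoretical guarantees

We first state the two theorems of [11], beginning with the low-rank case. Throughout, $0<\epsilon,\delta<1$.

**Theorem 1** *If $\tau\ge80\,(r+\log(T/\delta))/\epsilon^2$, then with probability at least $1-\delta$, ADA-DP satisfies $R(T)\le\mathcal B_\epsilon$, where*

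$$\mathcal B_\epsilon=\frac{\sigma}{2\eta}\|\boldsymbol\beta^*\|_2^2+\frac{D^2}{2\eta}\operatorname{tr}(X_T^{1/2})+\frac{2\eta L^2}{\sqrt{1-\epsilon}}\operatorname{tr}(X_T^{1/2})+\frac{\epsilon D^2}{2\eta}\sum_{t=1}^T\|X_t^{1/2}\|.$$

**Remark** The factor 80 makes explicit the constant in the condition $\tau=\Omega\big((r+\log(T/\delta))/\epsilon^2\big)$ of [11].

The second theorem covers data of any rank.

**Theorem 2** *Let $\sigma\ge\sqrt\alpha>0$ and $c=1/32$. If*

$$\tau\ge\frac{\tilde r_*\sigma_{*1}^2}{c\,\epsilon^2(\alpha+\sigma_{*1}^2)}\log\frac{2dT}{\delta},$$

*then with probability at least $1-\delta$, ADA-DP satisfies*

$$R(T)\le\mathcal B_\epsilon+\frac{\sqrt{\epsilon\alpha}\,TD^2}{\eta}.$$

**Remark** In [11], "$c\ge1/32$" refers to the absolute constant of the tail bound quoted from [14], and $1/32$ is the value guaranteed there. It cannot be read as an arbitrarily large parameter. To see this, take $d=\tau=\eta=\sigma=\alpha=1$, $\mathbf x_t=\boldsymbol\beta^*=1$, $l(y)=|y-1|$ and $T=100$. With positive probability $|S_t|\ge200$ in every round, and then $R(T)\ge50$, while the bound tends to $25.5$ as $\epsilon\to0$.

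We deduce both theorems from the following bound.

**Theorem 3** *Let $0\le\alpha\le\sigma^2$, $0<\kappa\le0.33$ and $\Lambda=\log\frac{(r+2)T}{\delta}$. If $\kappa^2\tau\ge\max\{\tilde r_*,2\Lambda\}$, then with probability at least $1-\delta$, ADA-DP satisfies*

$$\begin{aligned}R(T)\le{}&\frac{\sigma}{2\eta}\|\boldsymbol\beta^*\|_2^2+\Big(\frac{D^2}{2\eta}+\frac{1+2\kappa}{1-2\kappa}\,\eta L^2\Big)\operatorname{tr}(X_T^{1/2})\\&+\frac{D^2}{2\eta}\Big(3\kappa\sum_{t=1}^T\|X_t^{1/2}\|+T\sqrt{\alpha\tilde r_*/\tau}\Big).\end{aligned}$$

**Remark** The choice $\kappa=\epsilon/6$ shows that the conclusion of Theorem 2 also holds when $\tau\ge36\max\{\tilde r_*,2\Lambda\}/\epsilon^2$. Thus the effective rank need not be multiplied by a logarithm.

## 4 Conclusions and future work

We have derived both regret bounds of ADA-DP from two deterministic trace inequalities and scalar tail bounds. The trace inequalities hold for any sequence of sketched vectors, and the independence of the data is used only in Corollary 1. A version of that corollary for adaptively chosen vectors would extend the analysis to ADA-GP, the gradient-sketching method of [11], which we have not treated.

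## A Theoretical analysis

We state the supporting results, prove the three theorems, and then prove the supporting results. From matrix analysis we take two textbook facts [1]: $\|S\|_*=\operatorname{tr}\big((S^\top S)^{1/2}\big)$ is a norm, and $0\preceq Y\preceq Z$ implies $Y^{1/2}\preceq Z^{1/2}$.

### A.1 Supporting results

Write $a=\operatorname{tr}(X_T^{1/2})$ and $b=\sum_{t=1}^T\|X_t^{1/2}\|$. The triangle inequality gives

$$a=\big\|[\mathbf x_1,\dots,\mathbf x_T]\big\|_*\le\sum_{t=1}^T\|\mathbf x_t\|_2\le b.$$

Define

$$A_t=(S_t^\top S_t)^{1/2},\qquad K_t=(\sigma^2I_d+S_t^\top S_t)^{1/2},\qquad W_t=S_{t-1}K_{t-1}^{-1},$$

and note that $\|W_t\|\le1$. The first two lemmas are deterministic. We assume $\mathbf r_t\ne\mathbf 0$, which holds almost surely.

**Lemma 1** *Let $\mathbf w_t=S_{t-1}^\top\mathbf r_t/\|\mathbf r_t\|_2$. If $\|\mathbf u\|_2\le D$, then*

$$\langle\mathbf u,(A_t-A_{t-1})\mathbf u\rangle\le D^2\big(\operatorname{tr}A_t-\operatorname{tr}A_{t-1}+\|\mathbf w_t\|_2\big).$$

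**Lemma 2** *Let $\mathbf p_t=W_t^\top\mathbf r_t$ and $q_t=\|\mathbf r_t\|_2^2-\|\mathbf p_t\|_2^2$. Then*

$$q_t\langle\mathbf x_t,K_t^{-1}\mathbf x_t\rangle\le2\big(\operatorname{tr}K_t-\operatorname{tr}K_{t-1}-\langle\mathbf p_t,\mathbf x_t\rangle\big).$$

The third is the chi-square tail bound of Laurent and Massart [7, Lemma 1]. We include its proof for completeness.

**Lemma 3** *Let $\boldsymbol\xi\sim\mathcal N(0,\Sigma)$ and $\Lambda>0$. Each of the following fails with probability at most $e^{-\Lambda}$:*

$$\|\boldsymbol\xi\|_2\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\Lambda\|\Sigma\|},\qquad \|\boldsymbol\xi\|_2^2\ge\operatorname{tr}\Sigma-2\sqrt{\Lambda\operatorname{tr}(\Sigma^2)}.$$

The next corollary bounds the scalars in Lemmas 1 and 2.

**Corollary 1** *Under the assumptions of Theorem 3, with probability at least $1-\delta$, the following hold for all $t\le T$:*

(i) $\operatorname{tr}A_T\le(1+\kappa)a$;

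(ii) $\|\mathbf w_t\|_2\le2\kappa\|X_t^{1/2}\|+\sqrt{\alpha\tilde r_*/\tau}$;

(iii) $q_t\ge1-2\kappa$;

(iv) $\sum_{j=1}^T\langle\mathbf p_j,\mathbf x_j\rangle\ge-\kappa a$.

### A.2 Proof of Theorem 3

Let $\mathbf u_t=\boldsymbol\beta_t-\boldsymbol\beta^*$. The update (1) gives

$$2\eta\langle\mathbf g_t,\mathbf u_t\rangle=\langle\mathbf u_t,H_t\mathbf u_t\rangle-\langle\mathbf u_{t+1},H_t\mathbf u_{t+1}\rangle+\eta^2\langle\mathbf g_t,H_t^{-1}\mathbf g_t\rangle.$$

We sum over $t$ and use convexity, $H_0=\sigma I_d$ and $\mathbf u_1=-\boldsymbol\beta^*$:

$$2\eta R(T)\le\sigma\|\boldsymbol\beta^*\|_2^2+\sum_{t=1}^T\langle\mathbf u_t,(A_t-A_{t-1})\mathbf u_t\rangle+\eta^2L^2\sum_{t=1}^T\langle\mathbf x_t,H_t^{-1}\mathbf x_t\rangle.\tag{2}$$

Assume the event of Corollary 1. By Lemma 1, (i), (ii) and $a\le b$, the first sum is at most

$$D^2\Big(\operatorname{tr}A_T+\sum_{t=1}^T\|\mathbf w_t\|_2\Big)\le D^2\Big(a+3\kappa b+T\sqrt{\alpha\tilde r_*/\tau}\Big).\tag{3}$$

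For the second sum, diagonalizing $A_t$ shows that $H_t^{-1}\preceq K_t^{-1}$ and $\operatorname{tr}K_T-\operatorname{tr}K_0\le\operatorname{tr}A_T$. Hence (iii), Lemma 2, (i) and (iv) give

$$(1-2\kappa)\sum_{t=1}^T\langle\mathbf x_t,H_t^{-1}\mathbf x_t\rangle\le2\Big(\operatorname{tr}A_T-\sum_{t=1}^T\langle\mathbf p_t,\mathbf x_t\rangle\Big)\le2(1+2\kappa)a.\tag{4}$$

The theorem follows from (2), (3) and (4). ∎

### A.3 Proof of Theorem 1

Take $\alpha=0$ and $\kappa=\epsilon/6$. Then $\tilde r_*=r$. Since $\log(r+2)\le1.1r$,

$$\max\{r,2\Lambda\}\le2.2\,(r+\log(T/\delta))\le\kappa^2\tau.$$

Theorem 3 therefore applies. Its bound is at most $\mathcal B_\epsilon$, because $3\kappa\le\epsilon$ and $\frac{1+2\kappa}{1-2\kappa}\le2$. ∎

### A.4 Proof of Theorem 2

Let $s=\sigma_{*1}$ and $\gamma=\epsilon\alpha/s^2$.

If $\gamma\ge1/64$, the bound holds for any sequence of decisions. Indeed, $\sum_t\|\mathbf x_t\|_2^2=\operatorname{tr}X_T\le sa\le8\sqrt{\epsilon\alpha}\,a$, so convexity and the AM–GM inequality give

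$$R(T)\le\sum_{t=1}^TLD\|\mathbf x_t\|_2\le\sum_{t=1}^T\Big(\frac{\sqrt{\epsilon\alpha}D^2}{\eta}+\frac{\eta L^2\|\mathbf x_t\|_2^2}{4\sqrt{\epsilon\alpha}}\Big)\le\frac{\sqrt{\epsilon\alpha}\,TD^2}{\eta}+2\eta L^2a.$$

If $\gamma<1/64$, set

$$\rho=\frac{s^2}{\alpha+s^2}\le\min\{1,\tilde r_*\},\qquad\kappa=\frac{\epsilon}{\sqrt{10}\,\rho}=\frac{\epsilon+\gamma}{\sqrt{10}}<0.33.$$

Since $1\le\Lambda\le\log(3dT/\delta)\le1.6\log(2dT/\delta)$, the hypothesis implies $\tau\ge20\tilde r_*\rho\Lambda/\epsilon^2$. Thus $\kappa^2\tau\ge2\Lambda\tilde r_*/\rho\ge\max\{\tilde r_*,2\Lambda\}$, and Theorem 3 applies.

It remains to compare coefficients. We have $3\kappa\le\epsilon+\gamma$, $\gamma b\le\gamma sT\le T\sqrt{\epsilon\alpha}$ and $\tilde r_*/\tau\le\epsilon(\epsilon+\gamma)/20\le\epsilon$. Therefore

$$3\kappa b+T\sqrt{\alpha\tilde r_*/\tau}\le\epsilon b+2T\sqrt{\epsilon\alpha}.$$

Finally, AM–GM and $\epsilon\ge3\kappa-1/64$ give

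$$(1+2\kappa)\sqrt{1-\epsilon}\le\tfrac53\sqrt{1-\epsilon}\le\tfrac43(1-\epsilon)+\tfrac{25}{48}\le2(1-2\kappa),$$

that is, $\frac{1+2\kappa}{1-2\kappa}\le\frac{2}{\sqrt{1-\epsilon}}$. ∎

**Remark** The first case includes a range in which the spectral approximation stated in Corollary 2 of [11] fails. For $d=T=\tau=1$, that statement would give $\Pr(\rho|z^2-1|>\epsilon)\le2e^{-\epsilon^2/(32\rho^2)}$ for a standard normal $z$, which is false as $\rho\to0$. The argument above shows that the regret bound still holds there.

### A.5 Proof of Lemma 1

Let $\mathbf e=\mathbf r_t/\|\mathbf r_t\|_2$ and $\Pi=I_\tau-\mathbf e\mathbf e^\top$. Since $\Pi S_t=\Pi S_{t-1}$, the matrix

$$B=(S_t^\top\Pi S_t)^{1/2}=(S_{t-1}^\top\Pi S_{t-1})^{1/2}$$

satisfies both $B\preceq A_t$ and $B\preceq A_{t-1}$. Hence

$$\langle\mathbf u,(A_t-A_{t-1})\mathbf u\rangle\le\langle\mathbf u,(A_t-B)\mathbf u\rangle\le D^2(\operatorname{tr}A_t-\operatorname{tr}B).$$

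The triangle inequality for the nuclear norm, applied to $S_{t-1}=\Pi S_{t-1}+\mathbf e\mathbf w_t^\top$, gives $\operatorname{tr}B\ge\operatorname{tr}A_{t-1}-\|\mathbf w_t\|_2$. ∎

### A.6 Proof of Lemma 2

Let $M=K_{t-1}+\mathbf p_t\mathbf x_t^\top$. Since $K_{t-1}\mathbf p_t=S_{t-1}^\top\mathbf r_t$, expanding $S_t^\top S_t$ gives $K_t^2=M^\top M+q_t\mathbf x_t\mathbf x_t^\top$. Therefore

$$\begin{aligned}0\le\|(M-K_t)K_t^{-1/2}\|_F^2&=\operatorname{tr}(M^\top MK_t^{-1})-2\operatorname{tr}M+\operatorname{tr}K_t\\&=2\operatorname{tr}K_t-2\operatorname{tr}M-q_t\langle\mathbf x_t,K_t^{-1}\mathbf x_t\rangle.\end{aligned}$$

Now substitute $\operatorname{tr}M=\operatorname{tr}K_{t-1}+\langle\mathbf p_t,\mathbf x_t\rangle$. ∎

### A.7 Proof of Lemma 3

Assume $\Sigma\ne0$. Let $\lambda_i$ be its eigenvalues, $v=\operatorname{tr}(\Sigma^2)$ and $Z=\|\boldsymbol\xi\|_2^2-\operatorname{tr}\Sigma$. For $\theta<1/(2\|\Sigma\|)$,

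$$\log\mathbb E[e^{\theta Z}]=\sum_i\Big(-\theta\lambda_i-\tfrac12\log(1-2\theta\lambda_i)\Big)\le\frac{\theta^2v}{1-2\|\Sigma\|\max\{\theta,0\}}.$$

Apply Markov's inequality with $\theta=-\sqrt{\Lambda/v}$ and with $\theta=(\sqrt{v/\Lambda}+2\|\Sigma\|)^{-1}$. The events $Z<-2\sqrt{v\Lambda}$ and $Z>2\sqrt{v\Lambda}+2\Lambda\|\Sigma\|$ then have probability at most $e^{-\Lambda}$ each. The first gives the lower bound. The second gives the upper bound, because $v\le\|\Sigma\|\operatorname{tr}\Sigma$. ∎

### A.8 Proof of Corollary 1

We use $\sqrt{2\Lambda/\tau}\le\kappa$ and $\tilde r_*/\tau\le\kappa^2$ throughout. Each of the inequalities (5)–(8) below fails with probability at most $e^{-\Lambda}$ for given indices.

(i) Let $\mathbf v_{t1},\dots,\mathbf v_{td}$ be an orthonormal eigenbasis of $X_t$, with eigenvalues $\sigma_{ti}^2$. Then $S_t\mathbf v_{ti}\sim\mathcal N(0,\sigma_{ti}^2I_\tau/\tau)$, so Lemma 3 gives

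$$\|S_t\mathbf v_{ti}\|_2\le(1+\kappa)\sigma_{ti}.\tag{5}$$

For any increasing concave function $h$ on $[0,\infty)$, Jensen's inequality and (5) imply

$$\operatorname{tr}h(S_t^\top S_t)=\sum_i\langle\mathbf v_{ti},h(S_t^\top S_t)\mathbf v_{ti}\rangle\le\sum_ih\big((1+\kappa)^2\sigma_{ti}^2\big).$$

The choice $h(y)=\sqrt y$ proves (i). The choice $h(y)=y/(\sigma^2+y)$, with $\sigma^2\ge\alpha$ and $W_1=0$, gives $\|W_t\|_F^2\le(1+\kappa)^2\tilde r_*$ for every $t$. We use this in (iii).

(ii) We have $\mathbf w_1=\mathbf 0$. For $t\ge2$, conditionally on $\mathbf r_t$, the vector $\mathbf w_t=\sum_{j<t}\mathbf x_j\langle\mathbf r_j,\mathbf r_t\rangle/\|\mathbf r_t\|_2$ has law $\mathcal N(0,X_{t-1}/\tau)$. Since $X_{t-1}\preceq X_t$, Lemma 3 gives

$$\|\mathbf w_t\|_2\le\sqrt{\operatorname{tr}(X_t)/\tau}+\kappa\|X_t^{1/2}\|.\tag{6}$$

Then (ii) follows from $\operatorname{tr}X_t\le\tilde r_*(\alpha+\|X_t\|)$.

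(iii) Conditionally on $\mathbf r_1,\dots,\mathbf r_{t-1}$, the number $q_t$ is the squared length of a centered Gaussian vector with covariance $\Sigma=(I_\tau-W_tW_t^\top)/\tau$. As $\operatorname{tr}(\Sigma^2)\le1/\tau$, Lemma 3 gives

$$q_t\ge1-\|W_t\|_F^2/\tau-\sqrt2\,\kappa.\tag{7}$$

The right side is at least $1-(1+\kappa)^2\kappa^2-\sqrt2\,\kappa$, which is at least $1-2\kappa$ for $\kappa\le0.33$.

(iv) Under the same conditioning, $\langle\mathbf p_t,\mathbf x_t\rangle=\langle\mathbf r_t,W_t\mathbf x_t\rangle$ is a centered Gaussian with variance at most $\|\mathbf x_t\|_2^2/\tau$. Successive conditioning and $\operatorname{tr}X_T\le a^2$ give

$$\mathbb E\Big[\exp\Big(-\theta\sum_{t=1}^T\langle\mathbf p_t,\mathbf x_t\rangle\Big)\Big]\le\exp\frac{\theta^2a^2}{2\tau}.$$

By Markov's inequality with $\theta=\kappa\tau/a$,

$$\sum_{t=1}^T\langle\mathbf p_t,\mathbf x_t\rangle\ge-\kappa a\tag{8}$$

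fails with probability at most $e^{-\kappa^2\tau/2}\le e^{-\Lambda}$.

Inequality (5) is automatic when $\sigma_{ti}=0$. So (5)–(8) involve at most $rT+(T-1)+T+1=(r+2)T$ events, and the total failure probability is at most $(r+2)Te^{-\Lambda}=\delta$. ∎
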